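# A Short Proof of the $L^p(K)$ Operator Approximation Theorem for RBF Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Nan and Long showed that RBF neural networks whose activation functions are not even polynomials approximate every continuous operator from a compact subset of $L^{p_1}(K_1)$ into $L^{p_2}(K_2)$, using finitely many local averages of the input. We give a short, self-contained proof of this theorem, including the density theorems on which it rests. The tools are approximate identities, Taylor's formula and finite covers. We also correct a companion statement on non-radial activation functions.

**Keywords** RBF neural networks; system identification; $L^p$-approximation; continuous operators.

**MR(2020) Subject Classification** 41A30; 41A65; 68T07

## 1. Introduction

Which activation functions allow a radial basis function (RBF) network to reproduce an arbitrary continuous system from finitely many measurements of its input? Approximation of operators by networks goes back to Chen and Chen [2,3], and Jiang [6] studied inputs in $L^p(K)$. For approximation of functions, the right condition is that the activation function is not an even polynomial. This is due to Pinkus [5] for the uniform norm (see [2] for tempered activation functions) and to Nan, Wu, Long et al. [7] for the $L^p$ norm. Nan and Long [1, Theorem 3.3] obtained the operator theorem in $L^p$ under the same condition.

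The proof in [1] quotes a compactness criterion in $L^p(K)$, the compactness of averaged families in $C(K)$, Jiang's theorem on functionals, and the density theorem of [7]. It then adds two smoothings and a Riemann sum estimate. Oliveira and Pestov [9] and Ismailov [10] have recently treated operators more directly, by partitions of unity. Their general theorems allow arbitrary continuous linear functionals as measurements. To reach the theorem of [1] from them, one must still replace these functionals by local averages and prove both radial density theorems.

In this paper two short arguments do all of this work. The first rescales the Taylor expansion of a radial function at its center, and gives density in $C$ and in $L^p$ at once. The second selects the measurements by covering a compact set of differences $u-v$, so that the input never has to be reconstructed from them. The proof needs no duality, Fourier transform or distributions. Nor does it need the Stone–Weierstrass theorem, the Arzelà–Ascoli theorem or an extension theorem.

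Several ingredients are borrowed. Smoothing the activation function and then extracting monomials is the method of Leshno, Lin, Pinkus and Schocken [4]. Subspaces invariant under translation and dilation are the setting of [5]. Powers of the Laplacian appear as the obstruction to density in Voigtlaender's work on complex-valued networks [8]. Convolution with the Gaussian is Weierstrass's device. Our partition of unity is the classical one of Schauder, used as in [10] and in [9], where its use is credited to W. Johnson.

Section 2 proves four lemmas. Section 3 deduces the approximation theorems and ends with the correction of [1, Theorem 3.1].

## 2. Lemmas

All functions are real, all given compact sets are nonempty, $\mathbb R_+=[0,\infty)$, $1\le p<\infty$, and $\|\cdot\|$ without a subscript is the Euclidean norm. For $g:\mathbb R_+\to\mathbb R$, a *$g$-network* on $\mathbb R^d$ is a finite sum
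$$\sum_i c_i\,g(\lambda_i\|x-b_i\|),\qquad c_i\in\mathbb R,\quad \lambda_i>0,\quad b_i\in\mathbb R^d .$$

Let $X$ be either $C(\mathbb R^d)$ or $L^p_{\rm loc}(\mathbb R^d)$, with uniform or $L^p$ convergence on compact sets, respectively. In the second case functions are identified when they agree almost everywhere, and "not an even polynomial" is understood accordingly. A closed linear subspace $W$ of $X$ is called *invariant* if $F(\lambda\,\cdot-b)\in W$ whenever $F\in W$, $\lambda>0$ and $b\in\mathbb R^d$.

We use freely the continuity of translation in $X$, the density of $C_c(\mathbb R^d)$ in $X$, and the convergence of convolutions with an approximate identity.

**Lemma 2.1** *Suppose that $W$ is an invariant subspace of $X$.*

1) *If $F\in W$ and $\varphi\in C_c(\mathbb R^d)$, then $F*\varphi\in W$.*

2) *If $\|x\|^{2k}\in W$ for all integers $k\ge0$, then $W=X$.*

**Proof** 1) Split $\operatorname{supp}\varphi$ into finitely many Borel sets $E_j$ of diameter at most $\delta$, and pick $b_j\in E_j$. Then
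$$F*\varphi-\sum_j\Big(\int_{E_j}\varphi\Big)F(\cdot-b_j)=\sum_j\int_{E_j}\varphi(b)\big(F(\cdot-b)-F(\cdot-b_j)\big)\,\mathrm db .$$
By Minkowski's inequality and the continuity of translation, the right side tends to $0$ in $X$ as $\delta\to0$. The sum on the left lies in $W$.

2) The power series of $\gamma(x)=e^{-\pi\|x\|^2}$ converges locally uniformly, so $\gamma\in W$. For $\varphi\in C_c(\mathbb R^d)$, the functions $t^{-d}\gamma(\cdot/t)*\varphi$ lie in $W$ by 1) and tend uniformly to $\varphi$ as $t\to0^+$. Hence $W$ contains the dense set $C_c(\mathbb R^d)$. □

Write $P_k=\operatorname{span}\{\|x\|^{2j}:0\le j<k\}$, with $P_0=\{0\}$, and let $\Delta$ be the Laplacian.

**Lemma 2.2** *Suppose that $F\in C^\infty(\mathbb R^d)$ is radial and $\Delta^kF=0$. Then $F\in P_k$.*

**Proof** The case $k=0$ is trivial. For $k\ge1$, the function $\Delta F$ is radial, so $\Delta F\in P_{k-1}$ by induction. Since $\Delta\|x\|^{2j}=2j(2j+d-2)\|x\|^{2j-2}$ for $j\ge1$, there is $q\in P_k$ with $\Delta q=\Delta F$. Then $F-q$ is radial and harmonic, hence constant by the mean value property. □

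**Lemma 2.3** *Suppose that $G(x)=g(\|x\|)$ belongs to $X$ and $g$ is not an even polynomial. Then the $g$-networks are dense in $X$.*

**Proof** The closure $W$ of the $g$-networks is invariant. Assume that $W\ne X$. By Lemma 2.1 there is a least $k\ge0$ with $\|x\|^{2k}\notin W$. In particular $P_k\subset W$.

Let $F\in W$ be smooth and radial. Taylor's formula for the even function $t\mapsto F(t,0,\dots,0)$ gives
$$F(x)=q(x)+a\|x\|^{2k}+O(\|x\|^{2k+2})\qquad(x\to0)$$
with $q\in P_k$ and $a\in\mathbb R$. Therefore
$$\lambda^{-2k}(F-q)(\lambda x)\longrightarrow a\|x\|^{2k}\qquad(\lambda\to0^+) \tag{1}$$
locally uniformly. The left side lies in $W$, so $a=0$. Thus the smooth function $F-q$ is $O(\|x\|^{2k+2})$, and its derivatives of order $2k$ vanish at the origin. Since $\Delta^kq=0$, we have proved that
$$\Delta^kF(0)=0\quad\text{for every smooth radial }F\in W. \tag{2}$$

Given such an $F$, take any radial $\chi\in C_c^\infty(\mathbb R^d)$ with $\chi\ge0$. The function $F*(\chi\,\Delta^kF)$ is again smooth and radial, and it lies in $W$ by Lemma 2.1. Applying (2) to it, and using that $\Delta^kF$ is even, we get
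$$\int_{\mathbb R^d}\chi\,(\Delta^kF)^2\,\mathrm dx=0 .$$
As $\chi$ is arbitrary, $\Delta^kF=0$ everywhere. So $F\in P_k$ by Lemma 2.2.

In particular $G*\rho\in P_k$ for every radial mollifier $\rho\in C_c^\infty(\mathbb R^d)$. Now $G$ is a limit of such functions in $X$, and $P_k$ is closed because it is finite-dimensional. Hence $G\in P_k$, contrary to the hypothesis. □

For a compact set $K\subset\mathbb R^d$, $u\in L^p(K)$ and $h>0$, put
$$u_h(x)=\frac1{m(B(x,h))}\int_{B(x,h)\cap K}u(t)\,\mathrm dt ,$$
where $B(x,h)$ is the ball with center $x$ and radius $h$, and $m$ is Lebesgue measure. A *sampling map* is a map $S:L^p(K)\to\mathbb R^M$ of the form
$$Su=\big(u_{1/n}(x_1),\dots,u_{1/n}(x_M)\big),\qquad n,M\in\mathbb N,\quad x_1,\dots,x_M\in K .$$
It is linear, and it is continuous by Hölder's inequality.

**Lemma 2.4** *Suppose that $V\subset L^p(K)$ is compact, $\mathcal R$ is a dense subset of a normed space $Y$, and $T:V\to Y$ is continuous. Then for any $\varepsilon>0$ there are a sampling map $S$, functions $w_1,\dots,w_L\in C(\mathbb R^M)$ and elements $R_1,\dots,R_L\in\mathcal R$ such that*
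$$\Big\|T(u)-\sum_{l=1}^Lw_l(Su)R_l\Big\|_Y<\varepsilon\qquad\text{for all }u\in V .$$

**Proof** We first find $S$ and $\delta>0$ such that, for $u,v\in V$,
$$\|Su-Sv\|<2\delta\quad\Longrightarrow\quad\|T(u)-T(v)\|_Y<\varepsilon/2 . \tag{3}$$
The set
$$Z=\{u-v:\ u,v\in V,\ \|T(u)-T(v)\|_Y\ge\varepsilon/2\}$$
is compact and does not contain $0$. If it is empty, any $S$ and $\delta$ will do. Otherwise let $r=\min_{z\in Z}\|z\|_{L^p(K)}>0$.

After extension by zero, $z\mapsto z_h$ is convolution with an approximate identity. These maps are therefore linear contractions of $L^p(K)$, and $z_h\to z$ as $h\to0$. Choose $n$ so that $\|z_{1/n}-z\|_{L^p(K)}<r/3$ on a finite $r/3$-net of $Z$. Then $\|z_{1/n}-z\|_{L^p(K)}<r$ for every $z\in Z$, so $z_{1/n}$ does not vanish identically on $K$.

Thus the open sets $\{z:z_{1/n}(x)\ne0\}$, $x\in K$, cover $Z$. A finite subcover gives a sampling map $S$ with no zero on $Z$, and (3) holds with $2\delta=\min_{z\in Z}\|Sz\|$.

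Next choose $v_1,\dots,v_L\in V$ such that the points $Sv_l$ form a $\delta$-net of $S(V)$, and choose $R_l\in\mathcal R$ with $\|T(v_l)-R_l\|_Y<\varepsilon/2$. Define continuous functions on $\mathbb R^M$ by
$$\beta_l(\xi)=\max\{0,\,2\delta-\|\xi-Sv_l\|\},\qquad w_l=\frac{\beta_l}{\max\{\delta,\ \beta_1+\dots+\beta_L\}} .$$
Let $u\in V$. Some $\beta_l(Su)$ is at least $\delta$, so the nonnegative numbers $w_l(Su)$ have sum $1$. If $w_l(Su)>0$, then $\|T(u)-R_l\|_Y<\varepsilon$ by (3). The convex combination $\sum_lw_l(Su)R_l$ is therefore also at distance less than $\varepsilon$ from $T(u)$. □

## 3. Main result and proof

The next two theorems are Theorems 3.2 and 3.3 of [1]. The second is the main result, and its proof does not depend on the first.

**Theorem 3.1** *Let $K\subset\mathbb R^d$ and $V\subset L^p(K)$ be compact. Suppose that $g(\|x\|)\in L^p_{\rm loc}(\mathbb R^d)$ and $g$ is not an even polynomial. Then for any $\varepsilon>0$ there are $N\in\mathbb N$, $\lambda_i>0$, $b_i\in\mathbb R^d$ and continuous functionals $c_i$ on $V$ such that*
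$$\Big\|f-\sum_{i=1}^Nc_i(f)\,g(\lambda_i\|\cdot-b_i\|)\Big\|_{L^p(K)}<\varepsilon\qquad\text{for all }f\in V .$$

**Proof** By Lemma 2.3 and extension by zero, the $g$-networks form a dense subset $\mathcal R$ of $Y=L^p(K)$. Apply Lemma 2.4 with $T(f)=f$ and expand the networks $R_l$. Each coefficient $c_i(f)$ is a linear combination of the continuous functionals $w_l(Sf)$. □

**Theorem 3.2** *Let $1\le p_1,p_2<\infty$, let $K_1\subset\mathbb R^{d_1}$, $K_2\subset\mathbb R^{d_2}$ and $V\subset L^{p_1}(K_1)$ be compact, and let $T:V\to L^{p_2}(K_2)$ be continuous. Suppose that $g_1\in C(\mathbb R_+)$, $g_2(\|y\|)\in L^{p_2}_{\rm loc}(\mathbb R^{d_2})$, and neither $g_1$ nor $g_2$ is an even polynomial. Then for any $\varepsilon>0$ there are $n,M,N,N_i\in\mathbb N$, $x_1,\dots,x_M\in K_1$, $c_{ik}\in\mathbb R$, $\lambda_{ik},\eta_i>0$, $\theta_{ik}\in\mathbb R^M$ and $b_i\in\mathbb R^{d_2}$ such that*
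$$\Big\|T(u)-\sum_{i=1}^N\sum_{k=1}^{N_i}c_{ik}\,g_1(\lambda_{ik}\|Su-\theta_{ik}\|)\,g_2(\eta_i\|\cdot-b_i\|)\Big\|_{L^{p_2}(K_2)}<\varepsilon$$
*for all $u\in V$, where $Su=(u_{1/n}(x_1),\dots,u_{1/n}(x_M))$.*

**Proof** By Lemma 2.3 with $X=L^{p_2}_{\rm loc}(\mathbb R^{d_2})$, the $g_2$-networks are dense in $Y=L^{p_2}(K_2)$. Lemma 2.4 then gives a sampling map $S$, functions $w_l\in C(\mathbb R^M)$ and $g_2$-networks $R_l$ with
$$\Big\|T(u)-\sum_{l=1}^Lw_l(Su)R_l\Big\|_Y<\frac\varepsilon2\qquad(u\in V). \tag{4}$$
Since $S(V)$ is compact, Lemma 2.3 with $X=C(\mathbb R^M)$ gives $g_1$-networks $Q_l$ with
$$\sum_{l=1}^L\|R_l\|_Y\,\max_{S(V)}|w_l-Q_l|<\frac\varepsilon2 . \tag{5}$$
By (4) and (5), $\|T(u)-\sum_lQ_l(Su)R_l\|_Y<\varepsilon$ on $V$. Expanding $R_l$ and $Q_l$ puts this sum in the required form. □

**Remark 3.3** In [1] the radius and the sample points may depend on $i$, while here one choice serves all $i$. The statement printed in [1] has $p$ in place of $p_2$. It also places the sample points and averages in $K_2$, which we read as $K_1$, the domain of $u$. If averages of $T(u)$ over $K_2$ are intended instead, apply Theorem 3.2 to the identity map of the compact set $T(V)$. The same proof with $Y=\mathcal R=\mathbb R$ gives Jiang's theorem on functionals, quoted as [1, Lemma 2.3].

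**Remark 3.4** Theorem 3.1 of [1] asserts the analogue of our Theorem 3.1 for the functions $\sigma(\lambda_ix-b_i)$, with scalar $\lambda_i$ and any non-polynomial $\sigma\in L^p_{\rm loc}(\mathbb R^d)$. For $d\ge2$ this is false, as is [1, Lemma 2.4]. Take $\sigma(x)=e^{x_1}$, $K=[-1,1]^d$ and $f(x)=x_2$, where $x_1,x_2$ now denote coordinates. Every linear combination $R$ of the functions $\sigma(\lambda x-b)$ depends on $x_1$ alone. Hence
$$\int_K(f-R)\,x_2\,\mathrm dx=\int_Kx_2^2\,\mathrm dx>0,$$
and Hölder's inequality bounds $\|f-R\|_{L^p(K)}$ away from zero.

The radial theorems are not affected. For completeness we prove the correct non-radial statement. Conditions of the following kind are known from the theory of translation and dilation invariant subspaces; compare [5].

**Theorem 3.5** *Suppose that $\sigma\in L^p_{\rm loc}(\mathbb R^d)$ and that $P(D)\sigma\ne0$, as a distribution, for every nonzero homogeneous polynomial $P$. Then the conclusion of Theorem 3.1 holds with $\sigma(\lambda_i\,\cdot-b_i)$ in place of $g(\lambda_i\|\cdot-b_i\|)$.*

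**Proof** Let $W$ be the closed span in $L^p_{\rm loc}(\mathbb R^d)$ of the functions $\sigma(\lambda\,\cdot-b)$, $\lambda>0$, $b\in\mathbb R^d$. By Lemmas 2.1 and 2.4, it suffices to show that $W$ contains all polynomials. If it does not, let $k$ be the least degree of a homogeneous polynomial outside $W$. The pairing $(P,q)\mapsto P(D)q$ is an inner product on the homogeneous polynomials of degree $k$. So there is a nonzero $P$ among them with $P(D)q=0$ for all homogeneous $q\in W$ of degree $k$.

For $\varphi\in C_c^\infty(\mathbb R^d)$ we have $\sigma*\varphi\in W$. Subtracting its Taylor terms of degree less than $k$ at the origin and rescaling as in (1), we see that its Taylor term of degree $k$ lies in $W$. Hence $P(D)(\sigma*\varphi)(0)=0$ for all $\varphi$. This means that $P(D)\sigma=0$, a contradiction. □

For $d=1$ the hypothesis says exactly that $\sigma$ is not a polynomial, so [1, Theorem 3.1] is recovered in that case. In every dimension the hypothesis is necessary when $K$ has interior points. Indeed, if $P(D)\sigma=0$ with $P$ nonzero and homogeneous, then $P(D)$ annihilates every $L^p(K)$ limit of the networks in the interior of $K$, whereas $P(D)P$ is a positive constant.

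## References

[1] NAN Dong, LONG Jinling. *$L^p(K)$ approximation problems in system identification with RBF neural networks* [J]. J. Math. Res. Exposition, 2009, **29**(1): 124–128.

[2] CHEN Tianping, CHEN Hong. *Approximation capability to functions of several variables, nonlinear functionals, and operators by radial basis function neural networks* [J]. IEEE Trans. Neural Networks, 1995, **6**(4): 904–910.

[3] CHEN Tianping, CHEN Hong. *Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems* [J]. IEEE Trans. Neural Networks, 1995, **6**(4): 911–917.

[4] LESHNO M, LIN V Ya, PINKUS A, SCHOCKEN S. *Multilayer feedforward networks with a nonpolynomial activation function can approximate any function* [J]. Neural Networks, 1993, **6**: 861–867.

[5] PINKUS A. *TDI-subspaces of $C(\mathbb R^d)$ and some density problems from neural networks* [J]. J. Approx. Theory, 1996, **85**(3): 269–287.

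[6] JIANG Chuanhai. *Approximation problems in neural networks* [J]. Chinese Ann. Math. Ser. A, 1998, **19**(3): 295–300. (in Chinese)

[7] NAN Dong, WU Wei, LONG Jinling, et al. *$L^p$ approximation capability of RBF neural networks* [J]. Acta Math. Sin. (Engl. Ser.), 2008, **24**(9): 1533–1540.

[8] VOIGTLAENDER F. *The universal approximation theorem for complex-valued neural networks* [J]. Appl. Comput. Harmon. Anal., 2023, **64**: 33–61.

[9] OLIVEIRA V L, PESTOV V G. *On finite-dimensional encoding/decoding theorems for neural operators* [EB/OL]. arXiv:2602.00068, 2026.

[10] ISMAILOV V E. *Topological DeepONets and a generalization of the Chen–Chen operator approximation theorem* [EB/OL]. arXiv:2603.11972, 2026.
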